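# Spanning and Learning for Fair Dynamic Portfolio Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many funds a firm must offer so that every member of a large population does nearly as well as with a portfolio built for her alone. Each consumer has mean-variance preferences, her own risk tolerance, and her own bounded exposure to the state of the economy. She may rebalance among the funds in continuous time. The market may be incomplete and may have any number of assets and state variables.

We show that the answer is governed by the Vapnik–Chervonenkis dimension $d$ of the exposures (the pseudo-dimension, if they are real-valued). With $p$ funds, the optimal worst-case regret of the least well-off consumer is
$$\Theta\big(\min\{1,\ d\,p^{-1-1/d}\}\big),$$
with absolute constants in both directions. Thus $O(d/\varepsilon)$ funds always give every consumer regret at most $\varepsilon$, whereas buy-and-hold consumers can need $(c/\varepsilon)^d$ funds. For each fixed population we also characterize the regret, up to a logarithmic factor, by a single eigenvalue. Finally, we show that good funds can be chosen greedily or learned from a sample of consumers.

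## 1 Introduction

An investment firm serves many consumers with few products. Diana et al. [8] turned this into a problem of fair design. Each consumer has a *bespoke* portfolio, her *regret* is what she loses by being confined to the firm's menu, and the firm minimizes the regret of those who are served worst. In their model consumers differ in a single number, their risk tolerance, and each is assigned one product.

Consumers also differ in the risks they already carry, such as their wages, their homes and their businesses. Moreover, they can combine funds and rebalance over time. The classical answer for this setting is a mutual fund theorem, which needs one additional fund for each state variable [20]. But every quantity that helps to forecast returns, volatilities or incomes is a state variable, so this number can be arbitrarily large.

We show that once a small regret is allowed, the number of state variables no longer matters. What matters is a combinatorial property of the population. If each consumer is exposed to one event, this property is the largest number $d$ of consumers whose events are logically independent. In the worst market, of order $d$ funds are necessary. In every market, of order $d$ funds are sufficient.

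**Related Work.** Exact fund separation requires special preferences [4] or special return distributions [22]; see [13] for a recent result of the second kind. In continuous time, Schachermayer, Sîrbu and Taflin [24] relate one-fund separation to a replication property of the market and show that it fails in general. Kreps [17] and Duffie and Huang [9] showed that dynamic trading can replace many securities by few. The number they need is the martingale multiplicity of the filtration, which is unbounded in our setting. Approximate replication has been studied as the trading interval shrinks [18]. The best small set of buy-and-hold securities is given by principal components [1, 7]. We know of no earlier bound on the number of dynamically traded funds in terms of the complexity of the claims.

We borrow several ideas. Lemma 3 is a truncated form of the relation between entropy and the energy of a drift [12]. Eldan [11] combined that relation with a complexity measure to decompose probability measures. Our lower bounds use stochastic localization in its Gaussian-channel form [10]. We handle risk premia with the change of numéraire of [14] and the structure theorem of [21]. The exponent $1+1/d$ comes from Haussler's packing bound [15], as do the corresponding exponents for discrepancy [19] and for the entropy of convex hulls [2]. Paying for fairness with extra dimensions appears in fair PCA [23], and our greedy rule is that of reduced basis methods [3].

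**Our Results and Techniques.** In Section 3, we construct $p$ funds with average regret $O(d\,p^{-1-1/d})$. The main observation is that hedging demands can point in many directions at once only while the market is quickly revealing information about the consumers' payoffs, and the total amount of such information is limited. In Section 4, we obtain the same bound for every individual with one deterministic menu. In Section 5, we show that this rate is optimal for all $d$ and $p$, that rebalancing saves exponentially many funds, and that one eigenvalue nearly determines the regret of any given population. In Section 6, we give a greedy algorithm and a generalization guarantee.

Our results assume continuous prices and frictionless trading with short sales. Expected-utility consumers are covered in complete markets (Corollary 1). We do not resolve their case in incomplete markets.

## 2 Model and Preliminaries

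Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

A *population* is a finite family of measurable functions $f_1,\dots,f_n:\mathcal Y\to[0,1]$. Here $f_i(y)$ is the income of consumer $i$ in state $y$.

A *market* consists of:

- a filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions, with $\mathcal F_0$ trivial;
- an $\mathcal F_T$-measurable state $Y\in\mathcal Y$;
- cash, and $m$ risky assets with gains $dS_t=\lambda_t\,dt+dW_t$.

Here $W$ is an $m$-dimensional Brownian motion of the filtration, and $\lambda$ is predictable with $\int_0^T|\lambda_t|^2dt\le\Lambda$ for some constant $\Lambda$. An Itô market with nondegenerate covariance takes this form after normalizing its volatility. The filtration may carry untraded information, including jumps. None of our bounds depends on $n$, $m$, $T$ or $\Lambda$.

### 2.1 Bespoke Problem

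A *strategy* is a predictable $\mathbb R^m$-valued process $\theta$ with $\mathbb E\int_0^T|\theta_t|^2dt<\infty$. Its *gain* is $\int_0^T\theta_t\cdot dS_t$, and $\mathcal G$ denotes the space of all gains. A consumer with risk tolerance $\tau$ solves the Markowitz problem
$$r_i(\tau)=\max_{X\in\mathcal G}\big\{\mathbb E[X]\ :\ \operatorname{Var}(f_i(Y)+X)\le\tau^2\big\}.$$
We call a strategy *bespoke* for $i$ if its gain minimizes $\operatorname{Var}(f_i(Y)+X)$ among all gains with the same expectation.

### 2.2 Menus and Regret

A *fund* is a strategy run by the firm. A *menu of size $p$* consists of at most $p$ funds, and we identify it with the process $V=(V_t)$ of subspaces of $\mathbb R^m$ that they span. A consumer who trades only cash and these funds can obtain the set $\mathcal G(V)$ of gains of strategies with $\theta_t\in V_t$. All subspaces below are chosen as Borel functions of predictable processes, so they have predictable orthonormal bases, which serve as the funds.

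The *regret* $\mathrm R_i(V)$ is the least $\rho\in[0,\infty]$ such that for every $X\in\mathcal G$ there is $X'\in\mathcal G(V)$ with
$$\mathbb E[X']=\mathbb E[X],\qquad \operatorname{Var}(f_i(Y)+X')\le\operatorname{Var}(f_i(Y)+X)+\rho .$$
Unlike [8], we measure regret as extra variance at equal return. One number then covers all risk tolerances. Under a hard limit $\tau$, the consumer earns at least $r_i(\sqrt{\tau^2-\rho})$ whenever that problem is feasible.

### 2.3 Fairness and the Dimension of a Population

For a probability vector $\mu$ on $[n]$, the *population regret* is $\sum_i\mu_i\mathrm R_i(V)$. The *ex post* minmax regret is
$$\mathcal R_{\mathrm{fair}}(p)=\inf_{V\text{ of size }p}\ \max_i\ \mathrm R_i(V).$$
Because it protects individuals, it bounds the minmax group regret of [8] for any collection of groups. The *ex ante* version allows a lottery over menus. Our upper bounds are ex post. Our lower bounds are on population regret, so they also hold ex ante.

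Write $x(y)=(f_1(y),\dots,f_n(y))$ and $\|x\|_\mu^2=\sum_i\mu_ix_i^2$.

**Definition 1 (Dimension).** The *dimension* of a population is the pseudo-dimension of $\{x(y):y\in\mathcal Y\}$, viewed as functions on $[n]$. That is, it is the largest $d$ for which there are consumers $i_1,\dots,i_d$ and levels $\gamma_1,\dots,\gamma_d$ such that the events $\{f_{i_s}\ge\gamma_s\}$ occur in all $2^d$ combinations.

For example, let $Y\in\mathbb R^k$ list the final values of $k$ economic indices, and let $f_i(y)=g_i(\langle w_i,y\rangle)$ with arbitrary weights $w_i$ and monotone functions $g_i$. The dimension is at most $k$, because $k+1$ halfspaces in $\mathbb R^k$ cannot occur in all combinations. This holds however many shocks drive the forecasts of $Y$. We take $d\ge1$ throughout.

### 2.4 From Regret to Tracking Error

The space $\mathcal G$ is closed in $L^2$ (Appendix A.1). Let $\Pi$ be the orthogonal projection onto it. Define the *Markowitz fund* $\zeta$ and the process $U$ by
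$$U_t=1+\int_0^t\zeta_s\cdot dS_s,\qquad U_T=1-\Pi1 ,$$
and let $\alpha=\mathbb E[U_T]$. We use the following known facts about mean-variance hedging.

**Fact 1** ([6, 21]). *The process $U$ is strictly positive. Under the variance-optimal measure $\mathbb Q$, given by $d\mathbb Q/d\mathbb P=U_T/\alpha$, the process $S$ is a Brownian motion and $U$ is a martingale. For bounded $\mathcal F_T$-measurable $H$, write the Kunita–Watanabe decomposition*
$$\mathbb E_{\mathbb Q}[H\mid\mathcal F_t]=\mathbb E_{\mathbb Q}[H]+\int_0^t\xi_s^H\cdot dS_s+(\text{a }\mathbb Q\text{-martingale orthogonal to }S).$$
*Then $\Pi H$ is the gain of a strategy of the form $\xi^H+\beta\zeta$, where $\beta$ is a scalar predictable process.*

We call $\xi^H$ the *hedge* of $H$. It is linear in $H$, and we abbreviate $\xi^i=\xi^{f_i(Y)}$. For a predictable process $a\ge0$, put
$$\mathcal E[a]=\alpha\,\mathbb E_{\mathbb Q}\int_0^T\frac{a_t}{U_t}\,dt,\qquad \operatorname{Err}_i(V)=\mathcal E\big[\operatorname{dist}(\xi^i,V)^2\big].$$
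The reader may keep in mind the case $\lambda=0$. There $\zeta=0$, $\mathbb Q=\mathbb P$ and $\mathcal E[a]=\mathbb E\int_0^Ta_t\,dt$.

**Lemma 1.** *Every bespoke strategy of consumer $i$ equals $-\xi^i$ plus a predictable scalar multiple of $\zeta$. For every menu $V$,*
$$\mathrm R_i(V+\mathbb R\zeta)\le\operatorname{Err}_i(V).$$
*If $\lambda=0$, then $\mathrm R_i(V)=\operatorname{Err}_i(V)$.*

**Lemma 2.** *If $\mathbb E_{\mathbb Q}[\int_\sigma^Ta_t\,dt\mid\mathcal F_\sigma]\le\varepsilon$ for all stopping times $\sigma\le T$, then $\mathcal E[a]\le4\varepsilon$. In particular, if $H$ is a bounded random vector with $\|H\|_\mu^2\le r$, then $\mathcal E[\sum_i\mu_i|\xi^{H_i}|^2]\le4r$.*

*Proofs.* See Appendix A.1. ∎

## 3 Regret Minimization Absent Fairness

Let $Z$ be an $\mathcal F_T$-measurable random variable with at most $N$ values. Let $\pi_t(z)$ be the left-continuous version of $\mathbb Q(Z=z\mid\mathcal F_t)$, and let $h_t(z)$ be the hedge of $\mathbf 1\{Z=z\}$. For $a\in(0,1]$, define the $m\times m$ matrix
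$$\Gamma_t^a=\sum_{z:\ 0<\pi_t(z)\le a}\frac{h_t(z)h_t(z)^\top}{\pi_t(z)} .$$
It measures how fast each direction of the market reveals information about the values of $Z$ that are currently unlikely.

**Lemma 3 (Information Budget).** *We have $\mathcal E[\operatorname{tr}\Gamma^a]\le32\ln(1+aN)$. Moreover, $h(z)=0$ almost everywhere on $\{\pi(z)=0\}$.*

*Proof.* Let $\psi(x)=-x\ln(1+a/x)$, with $\psi(0)=0$. Then
$$\psi''(x)=\frac{a^2}{x(x+a)^2},$$
which is positive, decreasing, and at least $1/(4x)$ for $x\le a$. By Jensen's inequality, $\sum_z\psi(\pi(z))\in[-\ln(1+aN),0]$ for every probability vector $\pi$.

Fix $\eta>0$, and apply Itô's formula to $\psi(\eta+\cdot)$ and the bounded martingale $\mathbb Q(Z=z\mid\mathcal F_t)$. The jump terms are nonnegative by convexity. The continuous quadratic variation dominates $|h_t(z)|^2dt$. Sum over $z$ and let $\eta\downarrow0$. By monotone convergence, for every stopping time $\sigma$,
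$$\mathbb E_{\mathbb Q}\Big[\int_\sigma^T\sum_z\psi''(\pi_t(z))\,|h_t(z)|^2dt\ \Big|\ \mathcal F_\sigma\Big]\le2\ln(1+aN).$$
Since $\psi''(0)=\infty$, the second claim follows. The integrand is at least $\frac14\operatorname{tr}\Gamma_t^a$, so Lemma 2 gives the first. ∎

The next lemma turns this budget into a menu. Each likely value of $Z$ gets its own fund. The remaining funds follow the directions in which information is arriving fastest.

**Lemma 4.** *Suppose $Z$ takes at most $N$ values in $\mathbb R^n$, each satisfying $\|z\|_\mu^2\le r$. For every integer $k\ge0$ there is a menu $V$ of size $2k$ with*
$$\mathcal E\Big[\sum_i\mu_i\operatorname{dist}(\xi^{Z_i},V)^2\Big]\le\frac{32\,r}{k+1}\ln\Big(1+\frac N{k+1}\Big).$$

*Proof.* Let $a=1/(k+1)$. At most $k$ values have $\pi_t(z)>a$. Let $V_t$ be spanned by their hedges $h_t(z)$ and by the top $k$ eigenvectors of $\Gamma_t^a$.

By linearity, $\xi^{Z_i}=\sum_zz_ih(z)$. For a unit vector $e\perp V_t$, the Cauchy–Schwarz inequality gives
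$$\langle\xi_t^{Z_i},e\rangle^2=\Big(\sum_{z:\,0<\pi_t(z)\le a}z_i\langle h_t(z),e\rangle\Big)^2\le\Big(\sum_z\pi_t(z)z_i^2\Big)\,e^\top\Gamma_t^ae. \tag{1}$$
Also $e^\top\Gamma_t^ae\le\operatorname{tr}\Gamma_t^a/(k+1)$. Maximizing over $e$ for each $i$ and then averaging, we get
$$\sum_i\mu_i\operatorname{dist}(\xi_t^{Z_i},V_t)^2\le\frac{r\operatorname{tr}\Gamma_t^a}{k+1}.$$
Now apply Lemma 3. ∎

We use this lemma at every scale of a sequence of nets.

**Fact 2** (Haussler [15]). *Suppose the population has dimension at most $d$. For every $\mu$ and every $r\in(0,30]$, the set $x(\mathcal Y)$ has a subset $\mathcal N$ of size at most $(30/r)^d$ such that $\min_{z\in\mathcal N}\|x(y)-z\|_\mu^2\le r$ for all $y$.*

Haussler bounds the size of an $r$-separated set in $L^1(\mu)$ by $e(d+1)(2e/r)^d\le(30/r)^d$. The form above follows because the coordinates lie in $[0,1]$. For $r\ge1$, one point suffices.

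**Theorem 1.** *For every population of dimension at most $d$, every market, every $\mu$ and every $k\ge1$, there is a menu $V$ of size $3k$ with*
$$\sum_i\mu_i\operatorname{Err}_i(V)\le C\,d\,k^{-1-1/d}.$$

*Proof.* Let $r_j=30k^{-1/d}16^{-j}$. Fact 2 gives nets $\mathcal N_j$ at these scales with $|\mathcal N_j|\le k16^{jd}$. Choose $J\ge1$ with $r_J\le k^{-2}$. Let $X^J$ be a point of $\mathcal N_J$ nearest to $x(Y)$. For $j=J,\dots,1$, let $X^{j-1}$ be a point of $\mathcal N_{j-1}$ nearest to $X^j$. Ties are broken in a fixed order. Then
$$x(Y)=X^0+\sum_{j=1}^J(X^j-X^{j-1})+(x(Y)-X^J).$$
We treat the three parts in turn.

The vector $X^0$ takes at most $k$ values. The hedges of their indicators span a menu $V^0$ of size $k$ that contains the hedge of every coordinate of $X^0$.

The increment $X^j-X^{j-1}$ is a function of $X^j$ and has squared norm at most $r_{j-1}$. Apply Lemma 4 to it with $k_j=\lfloor k2^{-j}\rfloor$. Since $k_j+1>k2^{-j}$, we obtain a menu $V^j$ of size $2k_j$ with error at most
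$$\frac{32\,r_{j-1}2^j}{k}\ln(1+2^j16^{jd})\le C\,j\,8^{-j}\,d\,k^{-1-1/d}.$$

By Lemma 2, the last part has error at most $4r_J\le4k^{-2}$ with no funds at all.

Let $V=\sum_{j\ge0}V^j$, which has size at most $3k$. By Minkowski's inequality, the square root of its error is at most the sum of the square roots of the errors above. The series $\sum_j\sqrt{j8^{-j}}$ converges, which proves the theorem. ∎

## 4 Regret Minimization with Fairness

Duality turns Theorem 1 into a lottery that is good for every consumer ex ante. Doubling the number of funds then removes the lottery.

**Lemma 5.** *Let $\varepsilon>0$. Suppose that for every $\mu$ some menu $V$ of size $k$ has $\sum_i\mu_i\operatorname{Err}_i(V)\le\varepsilon$. Then some menu of size $2k+1$ gives every consumer regret at most $4\varepsilon$.*

*Proof.* Consider the vectors $(\operatorname{Err}_i(V))_i$ as $V$ ranges over menus of size $k$. They lie in $[0,4]^n$ by Lemma 2. Their convex hull meets $(-\infty,2\varepsilon)^n$, since a separating hyperplane would give a $\mu$ that violates the hypothesis. So there is a finite lottery, choosing $V^\ell$ with probability $w_\ell$, such that $\sum_\ell w_\ell\operatorname{Err}_i(V^\ell)<2\varepsilon$ for all $i$.

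Write $P_V$ for the orthogonal projection onto $V$, and let $A_t=\sum_\ell w_\ell P_{V_t^\ell}$. Then $0\preceq A_t\preceq I$ and $\operatorname{tr}A_t\le k$. Let $V_t$ be spanned by the eigenvectors of $A_t$ with eigenvalue at least $1/2$. It has dimension at most $2k$, and $I-P_{V_t}\preceq2(I-A_t)$. Hence
$$\operatorname{Err}_i(V)\le2\sum_\ell w_\ell\operatorname{Err}_i(V^\ell)\le4\varepsilon\quad\text{for all }i.$$
Add the fund $\zeta$ and apply Lemma 1. ∎

**Theorem 2 (Approximate Mutual Fund Theorem).** *For every population of dimension at most $d$, every market and every $p\ge1$, there is a menu $V$ of size $p$ with*
$$\max_i\mathrm R_i(V)\le C\min\{1,\ d\,p^{-1-1/d}\}.$$
*In particular, for $\varepsilon\le1$, $O\big((d/\varepsilon)^{d/(d+1)}\big)$ funds give every consumer regret at most $\varepsilon$.*

*Proof.* By Lemmas 1 and 2, the fund $\zeta$ alone gives regret at most $4$. This proves the constant bound and settles $p<7$. For $p\ge7$, apply Theorem 1 with $k=\lfloor(p-1)/6\rfloor\ge p/12$, and then Lemma 5. The resulting menu has size $6k+1\le p$. ∎

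In a complete market, the optimal wealth of an expected-utility maximizer is a nonincreasing function of the state-price density [5]. Exact one-fund separation can fail for such investors [24]. When their optimal wealths are bounded, the following approximate version holds for all of their utility functions at once.

**Corollary 1.** *Let $X_i\in\mathcal G$ and $x_i\in\mathbb R$. Suppose each wealth $x_i+X_i$ lies in $[0,1]$ and is a monotone function of one common real random variable. Then there are a menu $V$ of size $p$ and gains $X_i'\in\mathcal G(V)$ with $\mathbb E[X_i']=\mathbb E[X_i]$ and $\mathbb E(X_i'-X_i)^2\le C/p^2$ for all $i$.*

*Proof.* The exposures $f_i=1-x_i-X_i$ have dimension at most one. Apply Theorem 2, taking $X=X_i$ in the definition of regret. Then $f_i+X_i$ is constant, and $\operatorname{Var}(f_i+X_i')=\mathbb E(X_i'-X_i)^2$. ∎

## 5 Lower Bounds and Characterizations

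All markets constructed in this section have $\lambda=0$. By Lemma 1, regret in them is $\mathbb E\int_0^T\operatorname{dist}(\xi_t^i,V_t)^2dt$. We use the Eckart–Young theorem in the following form. If a matrix $M$ has $\nu$ singular values that are at least $s$, and $\dim V\le p$, then
$$\|M(I-P_V)\|_F^2\ge(\nu-p)s^2. \tag{2}$$

### 5.1 Separation Between Rebalanced and Buy-and-Hold Solutions

A buy-and-hold consumer chooses her fund holdings once. Her regret is defined by replacing $\mathcal G(V)$ with the linear span of $p$ fixed gains. The funds themselves may still trade.

**Theorem 3.** *For all $d,p\ge1$ there are a market and a population of dimension at most $d$ in which any $p$ funds have average buy-and-hold regret at least $p^{-1/d}/16$. Thus regret $\varepsilon$ can require $(1/(16\varepsilon))^d$ funds.*

*Proof.* Choose a prime $q$ with $(2p)^{1/d}<q\le2(2p)^{1/d}$. Take a complete Brownian market in which $Y$ is uniform on $\mathbb F_q^d$. Let the $f_i$ be the indicators of all affine hyperplanes.

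Suppose the normal of one hyperplane is a linear combination of the normals of some others. Then its indicator is constant on their intersection. So logically independent hyperplanes have linearly independent normals, and the dimension is at most $d$.

The fraction of hyperplanes containing both $y$ and $y'$ depends only on whether $y=y'$. Hence the average of $(f_i-1/q)\otimes(f_i-1/q)$ is a multiple of the identity on the mean-zero functions of $Y$. This space has dimension $q^d-1\ge2p$, and the trace is $q^{-1}(1-q^{-1})\ge1/(2q)$. The regret of $i$ is the squared distance from $f_i(Y)-1/q$ to the span of the gains. A span of $p$ gains captures at most half of the trace, so the average regret is at least $1/(4q)\ge p^{-1/d}/16$. ∎

### 5.2 The Rate Is Optimal

To make many funds necessary, we let the market reveal a little about many features of $Y$ at the same time. Let $Y$ take finitely many values, and let $\varphi:\mathcal Y\to\mathbb R^m$. In the *signal market* for $\varphi$, the filtration before time $T$ is generated by
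$$O_t=t\,\varphi(Y)+B_t,$$
where $B$ is a Brownian motion independent of $Y$. The state is revealed at time $T$. The traded assets are the innovations $W_t=O_t-\int_0^t\mathbb E[\varphi(Y)\mid\mathcal F_s]\,ds$. By the standard filtering equation (see [10, Theorem 2]), $W$ is a Brownian motion and
$$\xi_t^i=\operatorname{Cov}(f_i(Y),\varphi(Y)\mid\mathcal F_t). \tag{3}$$

**Lemma 6.** *Suppose $\varphi$ takes values in a subspace of dimension $D$ and $|\varphi(Y)|^2=D$ almost surely. Let $\kappa=\langle\varphi(Y),\varphi(Y')\rangle$, where $Y'$ is an independent copy of $Y$. Let $t<T$, and suppose $\mathbb E[\kappa^2e^{t\kappa}]\le AD$. Then with probability at least $1/2$, the matrix $\operatorname{Cov}(\varphi(Y)\mid\mathcal F_t)$ has at least $D/(64A)-1$ eigenvalues that are at least $1/2$.*

*Proof.* See Appendix A.2. ∎

**Theorem 4.** *For all $d,p\ge1$ there are a market and a $\{0,1\}$-valued population of dimension at most $d$ in which every menu of size $p$ has average regret at least*
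$$c\min\{1,\ d\,p^{-1-1/d}\}.$$

*Proof.* The proof is in Appendix A.3. It uses a random family of order $p$ hyperplanes over $\mathbb F_q$, with $q$ of order $p^{1/d}$. Their hedges have squared length of order $1/q$, and Lemma 6 keeps them spread out for a time of order $d/p$. ∎

### 5.3 Guarantees for a Given Population

Theorem 4 concerns the hardest population of each dimension. We now fix any population, and write $\mathcal R^*(p)$ for the supremum of $\mathcal R_{\mathrm{fair}}(p)$ over markets. At constant accuracy, the dimension determines the number of funds.

**Theorem 5.** *Consider any $\{0,1\}$-valued population of dimension exactly $d$, and let $0<\varepsilon<1/64$. The least $p$ with $\mathcal R^*(p)\le\varepsilon$ lies between $d/2$ and $Cd/\varepsilon$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, let the events of consumers $1,\dots,d$ be logically independent. Take a $d$-dimensional Brownian motion $W$ and $T=1/16$. Let $\tau_i$ be the exit time of $W^i$ from $(-1/2,1/2)$. At time $T$, draw a pattern whose $i$-th bit has conditional mean $1/2+W^i_{T\wedge\tau_i}$ given $W$, and let $Y$ be a state with this pattern.

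Then $\xi_t^i$ is the $i$-th basis vector until time $\tau_i$. Kolmogorov's inequality gives $\mathbb P(\tau_i\le T)\le1/4$. By (2), the average regret of these $d$ consumers is at least $T(3/4-p/d)$. This is at least $1/64$ when $p\le d/2$. ∎

At finer accuracy, the regret is governed by a spectrum. Suppose $|\mathcal Y|=N$. Let $\sigma_k$ be the supremum, over all $\mu$ and all laws of $Y$, of the $k$-th largest eigenvalue of the covariance matrix of $(\sqrt{\mu_i}f_i(Y))_i$. Set $\sigma_k=0$ for $k>n$.

In a complete market with $\lambda=0$, the best buy-and-hold population regret is the *sum* of the eigenvalues after the $p$-th, by principal component analysis. Rebalancing replaces this sum by essentially one term.

**Theorem 6.** *For every population on $N$ states and every $p\ge1$,*
$$\mathcal R^*(2p+1)\le128\,\sigma_{p+1}\ln(1+N),\qquad\mathcal R^*(p)\ge c\,\sigma_{1000p}.$$

*Proof.* The lower bound is proved in Appendix A.4. For the upper bound, fix $\mu$ and use the notation of Section 3 with $Z=Y$. Restrict to states with $\pi_t(y)>0$. Let $L_t$ be the matrix with entries
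$$\sqrt{\mu_i\pi_t(y)}\,\Big(f_i(y)-\sum_{y'}\pi_t(y')f_i(y')\Big),$$
and let $H_t$ be the matrix with rows $h_t(y)/\sqrt{\pi_t(y)}$. Since $\sum_yh_t(y)=0$, the rows of $L_tH_t$ are $\sqrt{\mu_i}\,\xi_t^i$.

The matrix $L_tL_t^\top$ is one of the covariance matrices in the definition of $\sigma_{p+1}$. So there is a matrix $L_t'$ of rank at most $p$ with $\|L_t-L_t'\|_{\mathrm{op}}^2\le\sigma_{p+1}$. Let $V_t$ be the row space of $L_t'H_t$. Then
$$\sum_i\mu_i\operatorname{dist}(\xi_t^i,V_t)^2\le\|(L_t-L_t')H_t\|_F^2\le\sigma_{p+1}\operatorname{tr}\Gamma_t^1 .$$
Lemmas 3 and 5 complete the proof. ∎

## 6 Generalization Guarantees

The funds in Theorem 2 are built from nets and conditional probabilities. We now show that the firm does nearly as well, when $d$ is large, by offering the bespoke portfolios of a few consumers.

Given consumers $i_1,i_2,\dots$, let $V^{(s)}$ be the menu consisting of $\zeta$ and one bespoke strategy for each of $i_1,\dots,i_s$.

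**Lemma 7.** *Suppose the population has dimension at most $d$, and let $p\ge d$. For every market and every sequence $i_1,\dots,i_p$,*
$$\sum_{s=1}^p\mathrm R_{i_s}(V^{(s-1)})\le80\,d\ln(30p/d).$$

*Proof.* By Lemma 1, $V^{(s-1)}$ is the span of $\zeta,\xi^{i_1},\dots,\xi^{i_{s-1}}$. At each time, apply Gram–Schmidt to $\xi^{i_1},\dots,\xi^{i_p}$. This gives orthogonal vectors $e_1,\dots,e_p$, each of length one or zero. By Lemma 1 again, the $s$-th regret is at most $\mathcal E[\langle\xi^{i_s},e_s\rangle^2]$.

Let $\mu$ be the empirical distribution of the sequence. By Fact 2 with $r=d/p$, we can write $x(Y)=Z+H$, where $Z\in[0,1]^n$ takes at most $(30p/d)^d$ values and $\|H\|_\mu^2\le d/p$. As in (1), $\langle\xi^{Z_i},e\rangle^2\le e^\top\Gamma^1e$ for every vector $e$. Hence
$$\sum_s\langle\xi^{i_s},e_s\rangle^2\le2\operatorname{tr}\Gamma^1+2p\sum_i\mu_i|\xi^{H_i}|^2 .$$
By Lemmas 3 and 2, applying $\mathcal E$ gives at most $64\ln(1+(30p/d)^d)+8d\le80\,d\ln(30p/d)$. ∎

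> **Algorithm 1: Serving the Least Well-Off Consumer**
>
> **Input:** a population, a market, and a number of funds $p$.
>
> 1. Start with the menu $V^{(0)}$, which consists of the Markowitz fund.
> 2. For $s=1,\dots,p-1$, find a consumer $i_s$ who maximizes $\mathrm R_i(V^{(s-1)})$, and add her bespoke strategy to the menu.
>
> **Output:** $V^{(p-1)}$.

**Theorem 7.** *Suppose the population has dimension at most $d$, and let $p\ge d$. Put $\varepsilon_p=80\,d\ln(30p/d)/p$. In every market, the following hold.*

1. *The menu output by Algorithm 1 gives every consumer regret at most $\varepsilon_p$.*
2. *If $i_1,\dots,i_{p-1}$ are drawn i.i.d. from any distribution $\mu$, then the expected population regret of $V^{(p-1)}$ under $\mu$ is at most $\varepsilon_p$.*

*Proof.* Extend the sequence by one more consumer $i_p$, chosen by the same rule. Regret cannot increase when funds are added. So the terms in Lemma 7 are nonincreasing in $s$ in the first case, and their expectations are nonincreasing in the second. The last term is the quantity to be bounded, and it is at most the average of the $p$ terms. ∎

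By Theorem 4, both guarantees are optimal up to the logarithmic factor when $d\le p\le2^d$.

## Appendix A: Omitted Proofs

### A.1 Proofs of Lemmas 1 and 2

**Closedness of $\mathcal G$.** Let $\theta$ be a strategy, $X_t=\int_0^t\theta\cdot dS$ and $K_t=\int_0^t|\lambda_s|^2ds$. The process $e^{2K}X^2$ has drift
$$e^{2K}\big(2|\lambda X+\theta/2|^2+|\theta|^2/2\big).$$
Its local martingale part is a martingale, because $\sup_t|X_t|\in L^2$. Therefore
$$\mathbb E\int_0^T|\theta_t|^2dt\le2e^{2\Lambda}\,\mathbb E[X_T^2]. \tag{4}$$
Conversely, $\mathbb E[X_T^2]\le(1+\sqrt\Lambda)^2\,\mathbb E\int_0^T|\theta_t|^2dt$. So $\mathcal G$ and every $\mathcal G(V)$ are closed.

**Proof of Lemma 1.** Write $f=f_i(Y)$, and let $X$ be a bespoke gain. Then $f+X$ is orthogonal to the space of mean-zero gains, which is $\mathcal G\cap(\Pi1)^\perp$. So $X+\Pi f$ is a multiple of $\Pi1$. Fact 1 now gives the first claim.

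For the second claim it suffices to consider bespoke $X$ in the definition of regret. Let $\xi^\perp$ be the component of $\xi^i$ orthogonal to $V+\mathbb R\zeta$, and set
$$I_t=\int_0^tU_s^{-1}\xi_s^\perp\cdot dS_s .$$
Since $\xi^\perp\perp\zeta$, the processes $U$ and $I$ have zero covariation. Hence $d(UI)=(I\zeta+\xi^\perp)\cdot dS$.

Let $\tau_k$ be the first time at which $|I_t|+\int_0^t|\xi_s^\perp|^2ds$ reaches $k$, or $T$ if there is none. Then $G_k=U_TI_{\tau_k}$ is the gain of the strategy $I_{t\wedge\tau_k}\zeta_t+\mathbf 1\{t\le\tau_k\}\xi_t^\perp$. Since $d\mathbb P/d\mathbb Q=\alpha/U_T$,
$$\mathbb E[G_k]=\alpha\,\mathbb E_{\mathbb Q}[I_{\tau_k}]=0,\qquad\mathbb E[G_k^2]=\alpha\,\mathbb E_{\mathbb Q}[U_TI_{\tau_k}^2]\le\mathcal E[|\xi^\perp|^2]\le\operatorname{Err}_i(V).$$
The first inequality follows by localization and Fatou's lemma, because $U_tI_{t\wedge\tau_k}^2-\int_0^{t\wedge\tau_k}|\xi_s^\perp|^2U_s^{-1}ds$ is a local $\mathbb Q$-martingale.

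By Lemma 2, $\operatorname{Err}_i(V)\le4$, so the $G_k$ are bounded in $L^2$. They converge almost surely to $G=U_TI_T$. Thus $\mathbb E[G]=0$ and $\mathbb E[G^2]\le\operatorname{Err}_i(V)$. By (4) and Fatou's lemma, $I\zeta+\xi^\perp$ is a strategy, so $G\in\mathcal G$.

Put $X'=X+G$. Its strategy is $-(\xi^i-\xi^\perp)$ plus a multiple of $\zeta$, so it lies in $V+\mathbb R\zeta$. It has the same mean as $X$. Since $G$ is a mean-zero gain, it is orthogonal to $f+X$, and
$$\operatorname{Var}(f+X')=\operatorname{Var}(f+X)+\mathbb E[G^2].$$
This proves the second claim.

If $\lambda=0$, all gains have mean zero. By the Itô isometry, $\operatorname{Var}(f+\int\theta\cdot dW)$ equals $\mathbb E\int|\theta+\xi^i|^2dt$ plus a constant. This gives the last claim. ∎

**Proof of Lemma 2.** For $u>0$, let $\sigma_u=\inf\{t:1/U_t>u\}\wedge T$. Then
$$\mathbb E_{\mathbb Q}\int_0^T\frac{a_t}{U_t}dt\le\int_0^\infty\mathbb E_{\mathbb Q}\Big[\int_{\sigma_u}^Ta_t\,dt\Big]du\le\varepsilon\int_0^\infty\mathbb Q(\sigma_u<T)\,du\le\varepsilon\,\mathbb E_{\mathbb Q}\Big[\sup_t\frac1{U_t}\Big].$$
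We have $\mathbb E_{\mathbb Q}[1/U_T]=1/\alpha$, and $U^{-1/2}$ is a $\mathbb Q$-submartingale. Doob's $L^2$ inequality bounds the last expectation by $4/\alpha$, which proves the first claim. The second follows from
$$\mathbb E_{\mathbb Q}\Big[\int_\sigma^T|\xi_t^{H_i}|^2dt\ \Big|\ \mathcal F_\sigma\Big]\le\mathbb E_{\mathbb Q}[H_i^2\mid\mathcal F_\sigma].\qquad∎$$

### A.2 Proof of Lemma 6

Let $\pi$ be the law of $Y$, and put
$$L(y)=\exp\big(\langle\varphi(y),O_t\rangle-tD/2\big),\qquad\bar L=\sum_y\pi(y)L(y).$$
The posterior of $Y$ is $\pi(y)L(y)/\bar L$. The law of $(O_s)_{s\le t}$ has density $\bar L$ with respect to Wiener measure, whose expectation we denote by $\mathbb E_0$. In particular, $\mathbb P(\bar L<1/4)\le1/4$.

Let $M=\mathbb E[\varphi(Y)\varphi(Y)^\top\mid\mathcal F_t]$. Then
$$\|M\|_F^2=\bar L^{-2}\sum_{y,y'}\pi(y)\pi(y')L(y)L(y')\langle\varphi(y),\varphi(y')\rangle^2 .$$
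Since $\mathbb E_0[L(y)L(y')]=e^{t\langle\varphi(y),\varphi(y')\rangle}$, a change of measure gives
$$\mathbb E\big[\|M\|_F^2\,;\ \bar L\ge1/4\big]\le4\,\mathbb E[\kappa^2e^{t\kappa}]\le4AD .$$
By Markov's inequality, $\|M\|_F^2\le16AD$ with probability at least $1/2$.

The matrix $M$ has trace $D$ and rank at most $D$. If exactly $\nu$ of its eigenvalues are at least $1/2$, then $D\le D/2+\sqrt\nu\,\|M\|_F$. On the event above, this gives $\nu\ge D/(64A)$. The covariance matrix is a rank-one perturbation of $M$, so by interlacing it has at least $\nu-1$ such eigenvalues. ∎

### A.3 Proof of Theorem 4

We may assume $p\ge d$. Indeed, for $p<d$ the instance built for $d$ funds already gives regret at least $c\,d^{-1/d}\ge c/2$.

**Parameters.** The instance consists of $g$ independent blocks, each with state space $\mathbb F_q^b$. Set
$$b=\min\{d,\lceil p/d\rceil\},\qquad g=\lfloor d/b\rfloor,\qquad w=10^5p/g .$$
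Then $d/2\le bg\le d$ and $w\ge10^5$. Also $w\ge b^2$, because $p/g\ge pb/d\ge b^2/2$.

Choose a prime $q$ with $3w^{1/b}<q\le6w^{1/b}$, and set
$$K=\Big\lceil\frac w{q-1}\Big\rceil,\qquad D=K(q-1),\qquad T=\frac b{6w}.$$
Then $w\le D\le6w$, and
$$Tq\le b\,w^{1/b-1}\le1,\qquad T^2D\le\frac{b^2}{6w}\le1,\qquad De^{TD}\le6w\,e^b\le6q^b . \tag{5}$$

**One block.** Let $Y$ be uniform on $\mathbb F_q^b$. Given $a_1,\dots,a_K\in\mathbb F_q^b$, introduce a consumer for each $k\in[K]$ and $v\in\mathbb F_q$, with
$$f_{k,v}(y)=\mathbf 1\{a_k\cdot y=v\},\qquad\varphi_{k,v}=\sqrt q\,(f_{k,v}-1/q).$$
For each $k$ we have $\sum_v\varphi_{k,v}=0$, so $\varphi$ takes values in a subspace of dimension $D$. Moreover,
$$\langle\varphi(y),\varphi(y')\rangle=\sum_{k=1}^K\big(q\,\mathbf 1\{a_k\cdot(y-y')=0\}-1\big).$$
In particular, $|\varphi(y)|^2=D$.

Let $F(t)=\mathbb E[\kappa^2e^{t\kappa}]$ as in Lemma 6. Choose the $a_k$ independently and uniformly, and fix $t\in[0,T]$. By (5), the pairs with $y=y'$ contribute $q^{-b}D^2e^{tD}\le6D$ to $F(t)$.

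For fixed $y\ne y'$, the inner product is a sum of $K$ independent copies of a variable $\eta\le q$ with mean zero and variance $q-1$. Let $\chi(t)=\mathbb E e^{t\eta}$. Since $tq\le1$,
$$\chi''(t)\le e(q-1),\qquad0\le\chi'(t)\le et(q-1),\qquad1\le\chi(t)\le\exp\big(et^2(q-1)/2\big).$$
The average of $\kappa^2e^{t\kappa}$ over the $a_k$, for this pair, is therefore
$$(\chi^K)''(t)\le(eD+e^2t^2D^2)\exp(et^2D/2)\le40D,$$
where we used $t^2D\le1$.

So the average of $F(t)$ is at most $46D$, and we can fix the $a_k$ so that $F(0)+F(T)\le92D$. Since $F$ is convex and nonnegative, Lemma 6 applies with $A=100$ at every $t<T$.

**All blocks.** Take $g$ independent copies of this population and its signal market. There are $n=gKq\le2gD$ consumers. Each event is an affine equation on $\mathbb F_q^{bg}$. As in the proof of Theorem 3, the dimension is at most $bg\le d$.

By (3), the matrix with rows $\xi_t^i$ is block diagonal, and its blocks are the matrices $q^{-1/2}\operatorname{Cov}(\varphi(Y)\mid\mathcal F_t)$ of the copies. Let $\nu_t$ be the number of its singular values that are at least $1/(2\sqrt q)$. We have $D\ge10^5$ and $p\le gD/10^5$, so Lemma 6 gives
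$$\mathbb E[\nu_t]-p\ \ge\ \frac g2\Big(\frac D{6400}-1\Big)-p\ \ge\ \frac{2gD}{10^5}\ \ge\ \frac n{10^5}.$$
By (2), every menu of size $p$ has average regret at least
$$\frac T{4\cdot10^5\,q}\ \ge\ c\,\frac bw\,w^{-1/b}\ \ge\ c\,\frac dp\,\Big(\frac pg\Big)^{-1/b}.$$
If $b=d$, then $g=1$ and this is the claimed bound. If $b<d$, then $b\ge p/d$, so $p/g\le2pb/d\le2b^2$. In that case $(p/g)^{1/b}\le3\le3p^{1/d}$, and the claim follows again. ∎

### A.4 Proof of the Lower Bound in Theorem 6

Let $D=1000p$. Fix $\mu$ and a law $\pi$ for which the $D$-th eigenvalue is $\sigma>0$. Projecting onto the top $D$ eigenvectors and shrinking gives a $D\times n$ matrix $L$ with $\|L\|_{\mathrm{op}}\le1$ such that
$$v(y)=\sigma^{-1/2}L\,(\sqrt{\mu_i}f_i(y))_i$$
has covariance $I_D$ under $\pi$.

Following [16], let $\pi^*$ maximize the determinant of the covariance of $v$. Write $\Sigma$ for this covariance and $\bar v$ for the mean, and put $\varphi=\Sigma^{-1/2}(v-\bar v)$. The derivative of $\ln\det\Sigma$ toward a point mass at $y$ is $|\varphi(y)|^2-D$. Hence $|\varphi(y)|^2\le D$ for all $y$. Equality holds on the support of $\pi^*$, because the $\pi^*$-average of $|\varphi|^2$ is $D$. Averaging the inequality under $\pi$ gives $\operatorname{tr}\Sigma^{-1}\le D$. So at most $p$ eigenvalues of $\Sigma$ are below $1/1000$.

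Take $Y\sim\pi^*$ and the signal market for $\varphi$, with $T=1/D$. Here $|\kappa|\le D$ and $\mathbb E[\kappa^2]=D$, so Lemma 6 applies with $A=3$. Let $\Xi_t$ be the matrix with rows $\sqrt{\mu_i}\,\xi_t^i$. By (3),
$$L\,\Xi_t=\sqrt\sigma\;\Sigma^{1/2}\operatorname{Cov}(\varphi(Y)\mid\mathcal F_t).$$
With probability at least $1/2$, this matrix has at least $D/192-1-p\ge3p$ singular values that are at least $\sqrt{\sigma/4000}$. Since $L$ is a contraction, (2) shows that every menu $V$ of size $p$ satisfies
$$\sum_i\mu_i\mathrm R_i(V)\ \ge\ \mathbb E\int_0^T\|L\,\Xi_t(I-P_{V_t})\|_F^2\,dt\ \ge\ \frac1{1000p}\cdot\frac12\cdot\frac{2p\,\sigma}{4000}=\frac\sigma{4\cdot10^6}.$$
Taking the supremum over $\mu$ and $\pi$ completes the proof. ∎
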